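# Locating Sources in Undirected Networks by Rerouting Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The source location problem asks for a cheapest vertex set $S$ in an undirected network that can supply each vertex $v$, separately, with a flow of value $d(v)$. When all vertices have the same cost, the greedy algorithm of Tamura et al. is optimal, and Arata, Iwata, Makino and Fujishige showed that $n$ maximum flow computations suffice to run it on $n$ vertices. We prove this theorem, for arbitrary nonnegative real capacities and demands, by an exchange argument that needs only the max-flow min-cut theorem. Linear programming, minimal deficient sets and uncrossing are all avoided. We also prove, again without these tools, the $O(n(m+n\log n))$ time bound of Arata et al. for networks with $m$ edges, equal demands and arbitrary nonnegative costs.

## 1. Introduction

Consider an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, together with capacities $u:E\to\mathbf R_+$, demands $d:V\to\mathbf R_+$ and costs $c:V\to\mathbf R_+$. Write $\lambda(S,v)$ for the largest value of a flow between a set $S$ and a vertex $v$, with $\lambda(S,v)=+\infty$ if $v\in S$ and $\lambda(\emptyset,v)=0$. The set $S$ *covers* $v$ if $\lambda(S,v)\ge d(v)$, and it is *feasible* if it covers every vertex. SOURCE LOCATION is the problem

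$$\text{Minimize }\sum_{v\in S}c(v)\quad\text{over all feasible } S\subseteq V. \tag{1.1}$$

Tamura et al. [13] showed that a greedy algorithm solves (1.1) in $O(n^2M)$ time when $c$ is constant, where $M=\Omega(m+n)$ is the time for one maximum flow computation. Arata, Iwata, Makino and Fujishige [1] gave a new proof of its optimality and reduced the time to $O(nM)$. They also solved the case of constant $d$ in $O(n(m+n\log n))$ time and proved the general problem NP-hard. Bernáth [2] and Sakashita et al. [11] extended the theory to hypergraphs and posimodular functions. The book [10] gives a textbook account.

The analyses of the greedy algorithm that we know rest on *minimal deficient sets*. These are the minimal sets whose boundary capacity is smaller than the largest demand inside them. In [1], posimodularity of the cut function restricts how two such sets can intersect. This excludes a certain submatrix from a covering linear program, which in turn makes a dual solution feasible. One can drop the linear program, since the dual solution is just a family of disjoint deficient sets. It is then still necessary to select a minimal set for each source and to uncross pairs of these sets.

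Our proof never compares two cuts. A maximum flow out of a vertex $s$ fills the boundary of a minimum cut around $s$. Any flow that enters this cut can therefore be led to $s$ by following the maximum flow backwards. So a competing solution can trade all its sources inside the cut for $s$ alone. Repeating the trade turns it into a superset of the greedy solution without enlarging it. Table 1 compares the two proofs.

**Table 1:** Steps of the proof for constant costs

| | Arata et al. [1] | This paper |
|---|---|---|
| Reformulation | 0-1 program on the minimal deficient sets | none |
| Key step | posimodularity and an intersection lemma | rerouting at one cut |
| Optimality | forbidden submatrix and LP duality | exchange of one source at a time |

The theorems below, and the single-flow test in the greedy algorithm, are due to [1, 13]. Joining paths at a minimum cut is a classical device from proofs of Menger's theorem [3], and Lemma 2.1 is a close relative of the contraction lemma of Gomory and Hu [7]. The cuts to which we apply it are the minimum isolating cuts studied in [8]. Our contribution is to use this device in place of the structure theory of deficient sets. We have not seen this done before, although we could not consult the full texts of [2, 10, 11, 13].

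Section 2 proves the rerouting lemma, and Section 3 derives the main theorem from it. Section 4, which the main theorem does not need, treats constant demands.

## 2. Paths and Cuts

We discard edges of capacity zero, and abbreviate $S\cup\{v\}$ and $S-\{v\}$ to $S+v$ and $S-v$. For $X\subseteq V$, let $\Delta X$ be the set of edges with exactly one end in $X$, and let $\kappa(X)$ be their total capacity. We allow $X=V$.

A *flow* from $v$ to a set $S\not\ni v$ is a finite family of positively weighted paths from $v$ to $S$ that puts total weight at most $u(e)$ on each edge $e$. Its value is the sum of the weights. The max-flow min-cut theorem [4] states that

$$\lambda(S,v)=\min\{\kappa(X)\mid v\in X\subseteq V-S\}. \tag{2.1}$$

A set $X$ attaining this minimum is a *minimum cut between $v$ and $S$*. By (2.1), for all $S$ and $v$,

$$S\text{ covers }v\iff S\text{ meets every }X\ni v\text{ with }\kappa(X)<d(v). \tag{2.2}$$

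**Lemma 2.1:** *Let $X$ be a minimum cut between a vertex $s$ and a set $R\not\ni s$. For every $T\subseteq V$ and every vertex $t\notin X$,*

$$\lambda((T-X)+s,\;t)\ \ge\ \lambda(T,t).$$

**Proof.** Let $f$ be a maximum flow from $s$ to $R$. All its paths leave $X$, and their total weight is $\kappa(X)$. Hence each path uses exactly one edge of $\Delta X$, and each $e\in\Delta X$ carries weight exactly $u(e)$.

We may assume $t\notin T$, since otherwise both sides are infinite. Take a maximum flow from $t$ to $T$. Its paths that avoid $X$ already end in $T-X$. Stop every other path as soon as it enters $X$. The weight $a(e)$ that enters through an edge $e$ is at most $u(e)$. Carry it on to $s$ backwards along the paths of $f$ through $e$, scaled by $a(e)/u(e)$.

The old pieces use no edge inside $X$. The new pieces use only edges inside $X$, and load them no more than $f$ does. We thus have a flow of the same value from $t$ to $(T-X)+s$. □

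## 3. The Uniform Cost Case

### 3.1. A Greedy Algorithm

When $c$ is constant, it suffices to find a feasible set of minimum size. We analyze the greedy algorithm in the fast form of [1].

**Algorithm** GREEDY

**Step 0:** Number the vertices so that $d(v_1)\le\cdots\le d(v_n)$, breaking ties arbitrarily. Put $S:=V$.

**Step 1:** For $j=1,\dots,n$ in turn, delete $v_j$ from $S$ if $S-v_j$ covers $v_j$.

**Step 2:** Output $S$. □

**Lemma 3.1:** *The output $S$ is feasible.*

**Proof.** Otherwise, by (2.2), some set $X$ disjoint from $S$ contains a vertex $w$ with $\kappa(X)<d(w)$. Let $v_j$ be the last vertex of $X$. When $v_j$ is tested, the rest of $X$ has already been deleted, and $\kappa(X)<d(w)\le d(v_j)$. By (2.2), $v_j$ is kept. This contradicts $X\cap S=\emptyset$. □

**Theorem 3.2:** *For constant $c$ and arbitrary $u$ and $d$, the output $S$ of* GREEDY *is an optimal solution of* SOURCE LOCATION.

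**Proof.** By Lemma 3.1, it is enough to show that $|S|\le|T|$ for every set $T$ that covers all vertices of $S$. We use induction on $|S-T|$. The case $S\subseteq T$ is clear.

Let $s\in S-T$, and let $X$ be a minimum cut between $s$ and $S-s$. The algorithm kept $s$ because a superset of $S-s$ failed to cover it, so $\kappa(X)<d(s)$. By (2.2), $T$ meets $X$. Hence

$$T'=(T-X)+s$$

is no larger than $T$. It contains $s$, and by Lemma 2.1 it covers the other vertices of $S$, which all lie outside $X$. Since $S-T'=(S-T)-s$, induction gives $|S|\le|T'|\le|T|$. □

### 3.2. An Efficient Implementation

The original algorithm of Tamura et al. deletes $v_j$ when $S-v_j$ covers *every* vertex. It makes the same decisions as GREEDY. Indeed, suppose that both reach $v_j$ with the same set $S$. If GREEDY keeps $v_j$, then $S-v_j$ is infeasible. If GREEDY deletes $v_j$, then $S-v_j$ contains the final output and is feasible by Lemma 3.1. Thus Theorem 3.2 holds for both forms.

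Each test in Step 1 is one maximum flow computation, in the network with $S-v_j$ contracted to a vertex. (If $S-v_j$ is empty, the test is whether $d(v_j)=0$.) There are $n$ tests, and Step 0 takes $O(n\log n)$ time. This completes the main result.

**Theorem 3.3:** *For constant $c$ and arbitrary $u$ and $d$,* GREEDY *solves* SOURCE LOCATION *in $O(nM)$ time.*

## 4. The Uniform Demand Case

Now let $d(v)=g$ for all $v$, and let $c$ be arbitrary. By (2.2), we seek a cheapest set that meets every nonempty $X$ with $\kappa(X)<g$. The algorithm below is a trimmed form of the contraction algorithm in [1]. It needs no auxiliary edges, and its proof does not use the disjointness of minimal deficient sets.

Write $\kappa(A,v)$ for the total capacity between a set $A$ and a vertex $v\notin A$. Given an ordering $v_1,\dots,v_h$ of the vertices of a network, put $V_i=\{v_1,\dots,v_i\}$. It is a *maximum adjacency (MA) ordering* if $\kappa(V_{i-1},v_i)\ge\kappa(V_{i-1},v_j)$ whenever $1<i<j$. One can be built from any first vertex in $O(m+n\log n)$ time, using a Fibonacci heap [6] with keys $\kappa(V_i,v)$.

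The next lemma is due to Nagamochi and Ibaraki [9]. For completeness we include the known induction (cf. [5, 12]).

**Lemma 4.1** ([9]): *In an MA ordering with $h\ge2$, every set $X$ that separates $v_{h-1}$ from $v_h$ has $\kappa(X)\ge\kappa(\{v_h\})$.*

**Proof.** We show by induction on $i$ that if $X$ separates $v_i$ from $v_j$, where $i<j$, then the edges of $\Delta X$ within $V_i+v_j$ have capacity at least $\kappa(V_i,v_j)$. The lemma is the case $(i,j)=(h-1,h)$.

The case $i=1$ is clear. For $i>1$, the set $X$ separates $v_{i-1}$ from $v_j$ or from $v_i$. Induction gives capacity at least $\kappa(V_{i-1},v_j)$ in the first case, and at least $\kappa(V_{i-1},v_i)\ge\kappa(V_{i-1},v_j)$ in the second. Neither count includes an edge between $v_i$ and $v_j$. These edges lie in $\Delta X$, and adding them gives $\kappa(V_i,v_j)$. □

**Algorithm** CONTRACT

**Step 0:** Add an isolated vertex $r$ to the network, and put $S:=\emptyset$.

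**Step 1:** If $r$ is the only vertex left, output $S$ and stop. Otherwise compute an MA ordering $v_1=r,v_2,\dots,v_h$.

**Step 2:** Perform one of the following, and return to Step 1.

- **(2-I)** If $\kappa(\{v_h\})<g$, add $v_h$ to $S$ and merge it into $r$.
- **(2-II)** Otherwise merge $v_{h-1}$ and $v_h$. The merged vertex is $r$ if $v_{h-1}=r$. If not, it takes the name and cost of the cheaper of the two. □

**Theorem 4.2:** *For constant $d$ and arbitrary $u$ and $c$,* CONTRACT *solves* SOURCE LOCATION *in $O(n(m+n\log n))$ time.*

**Proof.** Call a nonempty set $X$ in the current network *light* if $r\notin X$ and $\kappa(X)<g$. Initially, the problem is to meet all light sets at minimum cost. We check that Step 2 reduces this problem to the same problem on the new network.

In (2-I), the set $\{v_h\}$ is light, so every solution contains $v_h$. The light sets that remain to be met are those avoiding $v_h$, and these are exactly the light sets of the new network.

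In (2-II), no light set separates $v_{h-1}$ from $v_h$, by Lemma 4.1. So merging preserves the light sets. If $v_{h-1}=r$, then $v_h$ lies in none of them and is not needed. Otherwise the two vertices lie in the same light sets, and only the cheaper one is needed.

When only $r$ remains there is no light set, so $S$ is optimal. Each of the $n$ iterations takes $O(m+n\log n)$ time. □

## 5. Conclusion

For constant costs, the optimality of the greedy algorithm and its $O(nM)$ running time follow from two observations. The last vertex of a violated cut would not have been deleted, and the sources inside a minimum cut around a kept vertex can be traded for that vertex. For constant demands, two contraction rules suffice. Unlike the proof in [1], ours does not construct a dual solution, and we have not revisited the NP-hardness of the general case.
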